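# The Exact Value of Offering K Service Types in a Closed Markovian Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server attends $N$ customers, each of whom is active for some time after a service and then rejoins the queue. Service and activity times are exponential, and the service type determines both means. The efficiency of a type is its mean activity time divided by its mean service time. The manager may switch types whenever the state changes. We ask how many customers can be kept active on average with a menu of $K$ types, whose rates are unrestricted and whose efficiencies are at most $\rho$. We show that the supremum is obtained by $K$ iterations of a recursion whose first step is Erlang's loss formula. It is approached by equally efficient types on widely separated time scales. For $N\ge2$ it increases strictly with $K$ and converges to the performance of the system with deterministic times. As $N\to\infty$, the largest gap to that system is asymptotic to $\sqrt{2N/\pi}$ for one type, to $1$ for two types, and to $1/((K-2)\ln N)$ for fixed $K\ge3$. We also obtain the exact worst-case loss from offering only the most efficient type.

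## 1. Introduction

Many services can be supplied in small or large portions, and a larger portion lasts longer. A vehicle can get a brief charge or a full one, and a machine can get a quick fix or an overhaul. When the users share one facility, its manager makes two decisions: which portions to offer, and which of them to supply at each moment.

Hassin and Wang (2025) study the second decision for two given service types. They show that it may pay to use both, even if the two produce the same amount of activity per unit of service time. This raises a question about the first decision. If a second type helps without being more efficient, does a third? How much can be gained from variety alone?

To see what is at stake, suppose that a unit of service produces $\rho$ units of activity. With deterministic times, $N$ customers can take turns at the server, and the average number of active customers is
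$$
D(N,\rho)=\min\Big\{\rho,\ \frac{N\rho}{1+\rho}\Big\}. \tag{1}
$$
With exponential times and one type, the server is sometimes idle and sometimes faces a queue, so performance falls short of (1). We determine exactly how much of this shortfall a menu of $K$ types can recover.

### 1.1. Literature review

Our model is the $K$-type version of that of Hassin and Wang (2025). They solve the case of two customers and two types, and show that the more efficient type is asymptotically optimal as $N\to\infty$ with fixed rates. In their computations, using only the more efficient type loses at most $5.55\%$, and strategies based only on the number of inactive customers are nearly optimal. They also report experiments with three types and two customers, in which threshold strategies were always optimal. They do not optimize over the menu.

Control of the repair rate in a finite-source queue goes back at least to Crabill (1974), where a higher rate has a monetary cost. Dimitrakopoulos and Burnetas (2012) study the value of a second service rate in an open queue. In these models the chosen rate does not affect when the customer returns.

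The active customers can be viewed as the busy servers of an Erlang loss system, which connects our problem to the pricing of reusable resources. Besbes et al. (2022) prove that a static price earns at least $15/19$ of the optimal revenue under regular valuations. Elmachtoub and Shi (2023) refine this to $1-B(N,N-1)$ for $N$ units and several classes, where $B$ is Erlang's loss function. Elmachtoub and Shi (2026) prove tightness and extend the bound to networks. The same constants appear in Section 4. In pricing, a dynamic policy varies the offered load. In our extremal menus the offered load is always $\rho$, and only its time scale varies.

We use two standard ideas: aggregation of Markov chains with separated time scales (Simon and Ando 1961, Courtois 1977), and bounding an average reward through a relative value function (Puterman 1994). We are not aware of earlier work that optimizes over menus in this model.

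### 1.2. Our contribution

Theorem 1 gives the supremum of the average number of active customers, over all strategies and all menus of $K$ types with efficiency at most $\rho$. It holds for every $N\ge2$, $K\ge1$ and $\rho>0$. The supremum is approached by one simple strategy as the ratios between the rates grow. The main difficulty is to show that no other menu or strategy does better. We do so by an induction that removes the fastest type and subtracts its mean activity time from those of the other types.

Theorem 2 compares the supremum with (1). Two types suffice to come within one customer of the deterministic system, for all $N$ and $\rho$. With three types the gap vanishes as $N\to\infty$. For fixed $N$, the largest gap over $\rho$ is of order $1/K$.

There are two consequences for simple rules. When $K>N$, there are menus for which no pure strategy based only on the number of inactive customers is optimal. Also, Theorem 3 gives the exact worst-case loss from keeping only the most efficient type.

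## 2. The model

There are $N\ge2$ customers and one server. We write $M=N-1$. A *menu* consists of $K$ service types. Type $k$ has an exponential service time with rate $\mu_k$, followed by an exponential activity time with rate $\lambda_k$, where $\lambda_1>\dots>\lambda_K>0$. We call types with lower indices *faster*. The *efficiency* of type $k$ is $\mu_k/\lambda_k$.

The state is $x=(x_1,\dots,x_K)$, where $x_k$ counts the active customers whose last service was of type $k$. Thus $|x|=\sum_kx_k\le N$. The unit vectors are denoted by $e_k$.

In each state with $|x|\le M$, a *strategy* $a$ uses type $k$ with probability $a_k(x)$. We allow deliberate idling, so $\sum_ka_k(x)\le1$, and we set $a_k(x)=0$ when $|x|=N$. The transitions are
$$
x\to x+e_k\ \text{ at rate }\mu_ka_k(x),\qquad x\to x-e_k\ \text{ at rate }\lambda_kx_k .
$$
As in Hassin and Wang (2025), the type may change during a service. Since this is a finite Markov decision process, the restriction to stationary strategies loses nothing (Puterman 1994).

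State $0$ is accessible from every state, so the stationary distribution is unique. The *system efficiency* is $S(a)=\mathbb E|x|$. Balancing the flows of each type gives the server-side expression used by Hassin and Wang,
$$
S(a)=\sum_k\frac{\mu_k}{\lambda_k}\,\mathbb E\,a_k(x). \tag{2}
$$

Our object is $S_K(N,\rho)$, the supremum of $S(a)$ over all strategies and all menus of $K$ types with $\mu_k/\lambda_k\le\rho$ for every $k$. The case $K=1$ is the classical finite-source queue:
$$
S_1(N,\rho)=\rho\big(1-B(N,\rho)\big),\qquad B(n,\rho)=\frac{\rho^n/n!}{\sum_{i=0}^n\rho^i/i!}.
$$

## 3. System optimization

The following rule, which we call the *ladder strategy*, is used throughout.

- If at least two customers are inactive, use type $1$.
- If exactly one customer is inactive, and $k$ is the fastest type among the active customers, use type $\min\{k+1,K\}$.

For $K=2$ this is one of the three threshold strategies recommended by Hassin and Wang. For $K\ge3$ it depends on the types of the active customers.

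### 3.1. The case $N=2$

For two customers, Theorem 1 below reduces to
$$
S_K(2,\rho)=\rho\,\frac{1+\rho+\dots+\rho^K}{1+\rho+\dots+\rho^K+\rho^{K+1}/2}.
$$
For $\rho=1$ the values are $4/5,\ 6/7,\ 8/9,\dots$, and they converge to $D(2,1)=1$.

The intuition is as follows. Suppose that one customer is active with type $k$, while the other receives the much slower type $k+1$. When this service ends, the server is idle until the first customer returns. This idle period is negligible compared with the activity period that has just begun. The system therefore climbs through the states $0,e_1,\dots,e_K$ at almost no cost, and appreciable idleness arises only at the top. Each added type acts like one more place in a buffer that stores the server's output.

The effect appears at moderate ratios of the rates. Table 1 gives a stationary distribution, which can be checked directly against the balance equations.

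**Table 1.** The ladder strategy for $N=2$ and $\lambda=\mu=(100,10,1)$. All other states are transient.

| State | $0$ | $e_1$ | $e_2$ | $e_3$ | $e_1+e_2$ | $e_2+e_3$ | $2e_3$ |
|---|---|---|---|---|---|---|---|
| $279\times$ probability | 72 | 66 | 55 | 50 | 6 | 5 | 25 |

Here the system efficiency is $27/31\approx0.871$. A pure strategy based only on the number of inactive customers uses at most two types, so it achieves at most $6/7\approx0.857$. Hence no such strategy is optimal for this menu.

### 3.2. General $N$

Let $r=(r(0),\dots,r(M))$ be a positive sequence. For $0\le j\le M$, let $p_j$ be the probability distribution on $\{j,\dots,M\}$ defined by
$$
(i+1-j)\,p_j(i+1)=r(i)\,p_j(i),\qquad j\le i<M. \tag{3}
$$
It is the stationary distribution of a birth-and-death process with birth rates $r(i)$ and death rates $i-j$. Define
$$
(Tr)(j)=r(M)\,p_j(M),\qquad r_0\equiv\rho,\qquad r_{k+1}=Tr_k .
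$$
The first step is Erlang's formula, $r_1(j)=\rho B(M-j,\rho)$.

**Theorem 1.** *For all $N\ge2$, $K\ge1$ and $\rho>0$,*
$$
S_K(N,\rho)=\frac{N\rho}{N+r_K(0)}.
$$

To interpret the recursion, suppose that $j$ customers are active with types slower than $k$. Under the ladder strategy with separated time scales, $r_k(j)/\rho$ is the fraction of time that the server then devotes to types slower than $k$.

Call a positive sequence $r$ *regular* if $0\le r(j+1)-r(j)\le1$ for $0\le j<M$. Let
$$
w_k(j)=r_k(j)-j-(\rho-M).
$$
The next two lemmas are proved in Appendices A and B.

**Lemma 1.**

(a) *If $r$ is regular, then $Tr$ is regular and $(Tr)(M)=r(M)$.*

(b) *$w_k(j)$ is nonincreasing in $j$, and $w_k(M)=0$. For $j<M$, it is positive and strictly decreasing in $k$.*

(c) *$r_k(j)$ is nondecreasing in $\rho$, and $w_k(j)$ is nonincreasing in $\rho$.*

**Lemma 2.** *Let $\lambda_k=\theta^{K-k}$ and $\mu_k=\rho\lambda_k$. As $\theta\to\infty$, the system efficiency of the ladder strategy converges to $N\rho/(N+r_K(0))$.*

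#### 3.2.1. Dynamic programming

Lemma 2 gives the lower bound in Theorem 1. The upper bound must also cover menus with comparable rates, for which we do not know the optimal strategy. We therefore construct a function that satisfies the optimality equation as an inequality.

For a function $V$ on the state space, put
$$
d_k(x)=\lambda_k\big(V(x+e_k)-V(x)\big)\quad(|x|\le M),\qquad
R(x)=1+\sum_kx_k\,d_k(x-e_k)\quad(|x|\le N).
$$
Here and below, terms with a zero coefficient are omitted. The proof of the following lemma is in Appendix C.

**Lemma 3.** *For every regular $r$ and all $\lambda_1>\dots>\lambda_K>0$, there is a function $V$ such that*

(i) *$r(|x|)\,d_k(x)\ge R(x)$ for all $k$ and $|x|\le M$;*

(ii) *$d_k(x+e_l)\ge d_k(x)$ for all $k,l$ and $|x|\le M-1$;*

(iii) *$R(x)\le 1+N/(T^Kr)(0)$ for all $|x|\le N$.*

**Proof of Theorem 1.** Fix a menu with efficiencies at most $\rho$, and a strategy $a$. Put $v_k(x)=\mu_ka_k(x)/(\rho\lambda_k)$ and $v=\sum_kv_k$. Then $0\le v\le1$, and $S(a)=\rho\,\mathbb Ev$ by (2).

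Take $V$ from Lemma 3 with $r\equiv\rho$. The mean drift of $V$ in steady state is zero, so by (i),
$$
\mathbb E[R-1]=\mathbb E\Big[\sum_k\rho\,v_kd_k\Big]\ge\mathbb E[vR].
$$
By (iii),
$$
1\le\mathbb E[(1-v)R]\le\Big(1+\frac N{r_K(0)}\Big)(1-\mathbb Ev).
$$
Hence $\mathbb Ev\le N/(N+r_K(0))$. Together with Lemma 2, this proves the theorem. ∎

Theorem 1 can also be written as
$$
S_K(N,\rho)=\frac{N\rho}{1+\rho+w_K(0)}. \tag{4}
$$
The two forms and Lemma 1(b) show that $S_1<S_2<\dots<D$. A pure strategy based only on the number of inactive customers uses at most $N$ types, and so achieves at most $S_N$. This extends the example of Table 1.

**Corollary 1.** *For every $K>N\ge2$ and $\rho>0$, there is a menu of $K$ types, all of efficiency $\rho$, for which no pure strategy based only on the number of inactive customers is optimal.*

### 3.3. The number of service types

Define the largest gap to the deterministic system by
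$$
\Gamma_K(N)=\sup_{\rho>0}\big[D(N,\rho)-S_K(N,\rho)\big],
$$
and let $H_n=\sum_{i=1}^n1/i$. The following theorem is proved in Appendix D.

**Theorem 2.** *Let $N\ge2$.*

(a) *For every $K$, the supremum defining $\Gamma_K(N)$ is attained at $\rho=N-1$.*

(b) *$\Gamma_2(N)<1$ for every $N$.*

(c) *As $N\to\infty$,*
$$
\Gamma_1(N)\sim\sqrt{2N/\pi},\qquad \Gamma_2(N)\to1,\qquad \Gamma_K(N)\sim\frac1{(K-2)\ln N}\quad\text{for fixed }K\ge3 .
$$

(d) *For fixed $N$, as $K\to\infty$,*
$$
\Gamma_K(N)\sim\frac{N-1}{N\,H_{N-1}\,K}.
$$
*In particular, $S_K(N,\rho)\to D(N,\rho)$ uniformly in $\rho$.*

The estimate for $K=1$ is classical and is included for comparison. At $\rho=N-1$ the deterministic system has neither waiting nor idleness, and randomness is most costly. Table 2 shows the values at this load.

**Table 2.** Values of $S_K(N,N-1)$.

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ |
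|---|---|---|---|---|---|
| $N=2$ | 0.800 | 0.857 | 0.889 | 0.909 | 1 |
| $N=3$ | 1.579 | 1.736 | 1.816 | 1.863 | 2 |
| $N=4$ | 2.382 | 2.647 | 2.774 | 2.843 | 3 |

## 4. Regulation

Hassin and Wang show that self-selection of the service type can be arbitrarily inefficient, and they propose offering only the most efficient type. Customers then have no choice to make, and the system efficiency is $S_1(N,\rho)$, where $\rho$ is the efficiency of that type. Define the *retained fraction* as $S_1(N,\rho)$ divided by the optimal system efficiency under the full menu.

**Theorem 3.** *Let $N\ge2$. Over menus of $K$ types whose highest efficiency is $\rho$, the infimum of the retained fraction is*
$$
\frac{N+r_K(0)}{N+r_1(0)}.
$$
*Over all finite menus, the infimum is $1-B(N,N-1)$.*

**Proof.** The first claim follows from Theorem 1, because the menus in Lemma 2 have highest efficiency $\rho$. By Theorem 2(d), the infimum over $K$ is $S_1/D$.

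For $\rho\le M$, this ratio is $N/(N+r_1(0))$, which is nonincreasing in $\rho$ by Lemma 1(c). For $\rho\ge M$, it is $(1+\rho)/(1+\rho+w_1(0))$, which is nondecreasing by the same lemma. The minimum is therefore at $\rho=M$, where $S_1/D=1-B(N,M)$. ∎

Elmachtoub and Shi (2023, Theorem 1) show that $1-B(N,N-1)\ge15/19$ for all $N$, with equality at $N=3$. Thus the regulation never loses more than $4/19\approx21.1\%$ of the optimum, and this constant is sharp in the present model.

The loss can be appreciable even with two types. For $N=3$ and $\rho=2$, we have $r_1(0)=4/5$ and $r_2(0)=16/35$. The worst-case loss is then $12/133\approx9.0\%$, which exceeds all the losses reported in Table 3 of Hassin and Wang.

## 5. Concluding remarks

Variety in the length of service can substitute for regularity in its duration. Although all times are exponential and no type has efficiency above $\rho$, a sufficiently large menu brings the system arbitrarily close to its deterministic counterpart. In a large system, two types already recover all but a bounded part of the loss.

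Our construction uses widely separated rates and the ability to switch types during a service. If the ratio $\lambda_1/\lambda_K$ is capped, or if switching is forbidden, Theorem 1 remains an upper bound, but we have not determined the supremum. We also do not claim that the ladder strategy is optimal for a given menu. Another open question is how much of the value of a menu can be realized when customers choose for themselves.

# Appendices

## A. Proof of Lemma 1

Let $I_j$ have distribution $p_j$. By (3), the ratio $p_{j+1}(i)/p_j(i)$ is proportional to $i-j$, so $I_j$ is stochastically increasing in $j$. A comparison of likelihood ratios also shows that increasing the sequence $r$ stochastically increases $I_j$.

Summing (3) over $i$ gives $\mathbb E[I_j-j]=\mathbb E\,r(I_j)-r(M)p_j(M)$, that is,
$$
(Tr)(j)-j=\mathbb E\big[r(I_j)-I_j\big]. \tag{5}
$$

(a) The quantity $(Tr)(j)=r(M)\,\mathbb P(I_j=M)$ is positive and nondecreasing in $j$, and equals $r(M)$ at $j=M$. If $r$ is regular, then $r(i)-i$ is nonincreasing. By (5), so is $(Tr)(j)-j$.

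(b) The first sentence follows from (a). By (5),
$$
w_0(j)=M-j,\qquad w_{k+1}(j)=\mathbb E\,w_k(I_j), \tag{6}
$$
where $I_j$ is formed from $r_k$. For $j<M$, the variable $I_j$ takes both values $j$ and $M$ with positive probability. Induction gives $0<w_{k+1}(j)<w_k(j)$.

(c) Both claims hold for $k=0$. If they hold for $k$, then $I_j$ increases stochastically with $\rho$. Hence $r_{k+1}(j)=\rho\,\mathbb P(I_j=M)$ is nondecreasing in $\rho$. Since $w_k$ is nonincreasing in both its argument and $\rho$, (6) gives the claim for $w_{k+1}$. ∎

## B. Proof of Lemma 2

Let $\pi$ be any limit point of the stationary distributions as $\theta\to\infty$. Let $U_k$ be the set of states in which the ladder strategy uses type $k$, and let
$$
C_k(h,y)=\{x:\ x_k=h,\ (x_{k+1},\dots,x_K)=y\}.
$$
Equate the flows into and out of $\bigcup_{h'\le h}C_k(h',y)$, and divide by $\lambda_k$. Transitions of types faster than $k$ do not enter or leave this set. Those of slower types contribute $O(1/\theta)$. In the limit,
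$$
\rho\,\pi\big(U_k\cap C_k(h,y)\big)=(h+1)\,\pi\big(C_k(h+1,y)\big). \tag{7}
$$

We first show that $\pi(x)=0$ whenever $|x|=N$ and $x\ne Ne_K$. The fastest type present in such a state is some $k<K$, so $x\in C_k(h+1,y)$ with $h+|y|=M$. Type $k<K$ is used only when $x_k+\dots+x_K\le M-1$. The left side of (7) is therefore zero, as required.

Next we show, by induction on $k\le K$, that
$$
\rho\,\pi\big(U_k\cap C_k(h,y)\big)=r_{k-1}(h+|y|)\,\pi\big(C_k(h,y)\big)\qquad\text{if }h+|y|\le M-1. \tag{8}
$$
For $k=1$ this holds because $C_1(h,y)\subseteq U_1$.

Assume (8) for some $k<K$. Fix $y$ with $j=|y|\le M-1$, and let $C=\bigcup_hC_k(h,y)$. We have shown that $C_k(N-j,y)$ is null. Comparing (7) and (8) with (3) gives
$$
\pi\big(C_k(h,y)\big)=p_j(j+h)\,\pi(C),\qquad 0\le h\le M-j,
$$
where $p_j$ is formed from $r_{k-1}$. Within $C$, type $k+1$ is used exactly at the state with $x_1=\dots=x_{k-1}=0$ and $x_k=M-j$. The other states of $C_k(M-j,y)$ have $|x|=N$ and are null. Hence
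$$
\rho\,\pi(U_{k+1}\cap C)=\rho\,p_j(M)\,\pi(C)=r_k(j)\,\pi(C),
$$
which is (8) for $k+1$.

Let $q(h)=\pi(x_K=h)$. For $k=K$, (7) and (8) show that $q(0),\dots,q(M)$ is proportional to the distribution $p_0$ formed from $r_{K-1}$. Thus $\rho\,q(M)=r_K(0)(1-q(N))$.

Apart from null states, $\{x_K=M\}$ consists of the state $Me_K$, which belongs to $U_K$. So (7) also gives $\rho\,q(M)=Nq(N)$. It follows that $q(N)=r_K(0)/(N+r_K(0))$.

By (2), the system efficiency converges along the chosen subsequence to $\rho(1-q(N))=N\rho/(N+r_K(0))$. This value is the same for every limit point. ∎

## C. Proof of Lemma 3

Write $\delta_j=r(j+1)-r(j)\in[0,1]$. For $j\le M$ and any function $f$, the following sum telescopes by (3):
$$
\sum_{h=0}^{M-j}p_j(j+h)\big[r(j+h)f(h)-hf(h-1)\big]=(Tr)(j)\,f(M-j). \tag{9}
$$
We use induction on $K$, for all regular $r$ simultaneously.

### C.1. One type

Define the increments $d=d_1$ of $V$ by $r(j)d(j)=1+jd(j-1)$. They are positive, and (i) holds with equality. Subtracting consecutive equations gives
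$$
r(j+1)\big(d(j+1)-d(j)\big)=(1-\delta_j)\,d(j)+j\big(d(j)-d(j-1)\big),
$$
so (ii) follows by induction on $j$. By (9), $(Tr)(0)\,d(M)=1$. Hence $R\le1+Nd(M)=1+N/(Tr)(0)$, which is (iii).

### C.2. The construction for $K\ge2$

Write $x=(h,y)$, where $h=x_1$ and $y=(x_2,\dots,x_K)$. The states with a given $y$ form a *column*. For $k\ge2$, put
$$
\varepsilon_k=\frac{\lambda_k}{\lambda_1}\in(0,1),\qquad \frac1{\lambda_k'}=\frac1{\lambda_k}-\frac1{\lambda_1}.
$$
Then $\lambda_2'>\dots>\lambda_K'>0$ and $\lambda_k=(1-\varepsilon_k)\lambda_k'$.

Apply the induction hypothesis to these $K-1$ rates and the sequence $Tr$, which is regular by Lemma 1(a). This gives a function $V'(y)$, with associated $d_k'$ and $R'$. Define $V$ by $V(x)=V'(y)$ for $|x|=N$, and by
$$
r(|x|)\,d_1(x)=R(x)\qquad\text{for }|x|\le M. \tag{10}
$$
Equation (10) says that $V$ has drift $1$ in the chain that moves to $x+e_1$ at rate $\lambda_1r(|x|)$ and to $x-e_l$ at rate $\lambda_lx_l$. This finite chain reaches $\{|x|=N\}$ from every state, so $V$ exists and is unique.

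We need two identities. If $|x|=M$, then $V(x)=V'(y)-d_1(x)/\lambda_1$, and $V(x+e_k)=V'(y+e_k)$ for $k\ge2$. Therefore
$$
d_k(x)=(1-\varepsilon_k)\,d_k'(y)+\varepsilon_k\,d_1(x),\qquad |x|=M,\ k\ge2. \tag{11}
$$

For $s=1,2$, define
$$
\mathcal L_sf(x)=\lambda_1r(|x|+s)\big(f(x+e_1)-f(x)\big)+\sum_l\lambda_lx_l\big(f(x-e_l)-f(x)\big).
$$
Let $j=|x|\le M-1$. Subtracting (10) at $x$ from (10) at $x+e_k$ gives
$$
r(j+1)\big(d_1(x+e_k)-d_1(x)\big)+\delta_jd_1(x)=d_k(x)+\sum_lx_l\big(d_l(x-e_l+e_k)-d_l(x-e_l)\big).
$$
Multiply by $\lambda_k$ and use the symmetry of second differences,
$$
\lambda_k\big(d_l(z+e_k)-d_l(z)\big)=\lambda_l\big(d_k(z+e_l)-d_k(z)\big).
$$
The result is
$$
\mathcal L_1d_k(x)=\lambda_k\big(d_k(x)-\delta_{|x|}d_1(x)\big),\qquad |x|\le M-1,\ 1\le k\le K. \tag{12}
$$

We also use the following fact.

**Minimum principle.** *Fix $y$, an integer $m\ge0$ and $\alpha\ge0$. Suppose that $f(m,y)\ge0$. Suppose also that, for each $h<m$, we have $\mathcal L_sf(h,y)\le\alpha f(h,y)$, and $f(h,y-e_l)\ge0$ whenever $y_l>0$. Then $f(h,y)\ge0$ for all $h\le m$.*

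Otherwise, take the largest $h\le m$ at which $f(\cdot,y)$ attains its negative minimum. Then $h<m$ and $\mathcal L_sf(h,y)>0\ge\alpha f(h,y)$, a contradiction.

### C.3. Proof of (i)

We show by induction on $|y|$ that
$$
0<d_1(x)\le d_k(x)\le d_k'(y),\qquad |x|\le M,\ k\ge2. \tag{13}
$$
Together with (10), this implies (i).

Fix $y$, and put $j=|y|$ and $m=M-j$. For $0\le h\le m$, equation (10) reads
$$
r(j+h)\,d_1(h,y)-h\,d_1(h-1,y)=1+\sum_{l\ge2}y_l\,d_l(h,y-e_l).
$$
By (13) for the columns $y-e_l$, the right side lies in $[1,R'(y)]$. (For $y=0$ it equals $1=R'(0)$.) Hence $d_1>0$ on the column. By (9) and property (i) of $V'$,
$$
(Tr)(j)\,d_1(m,y)\le R'(y)\le(Tr)(j)\,d_k'(y).
$$
So $d_1(m,y)\le d_k'(y)$, and (11) gives (13) at $h=m$.

For $h<m$, (12) gives
$$
\mathcal L_1(d_k-d_1)=\lambda_k(d_k-d_1)-(\lambda_1-\lambda_k)(1-\delta_{|x|})\,d_1\le\lambda_k(d_k-d_1).
$$
By the minimum principle, $d_k\ge d_1$ on the column. In turn, (12) shows that $\mathcal L_1d_k\ge0$ for $h<m$.

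Now regard $d_k'(y)$ as a function of $x$. Property (ii) of $V'$ gives $\mathcal L_1d_k'\le0$, so $\mathcal L_1(d_k'-d_k)\le0$ for $h<m$. The minimum principle with $\alpha=0$ yields $d_k\le d_k'$ on the column. This proves (13).

### C.4. Proof of (ii)

For $|x|\le M-1$, put
$$
F_k(x)=d_k(x+e_1)-d_k(x),\qquad A_{kl}(x)=d_k(x+e_l)-d_k(x+e_1).
$$
It suffices to show that all these quantities are nonnegative. Note that $A_{k1}=0$.

Rearranging (12) gives, for $|x|\le M-1$,
$$
\lambda_1r(|x|+1)\,F_k(x)=\lambda_k\big(d_k(x)-\delta_{|x|}d_1(x)\big)+\sum_l\lambda_lx_l\,(F_k+A_{kl})(x-e_l). \tag{14}
$$
The definition of $R$ gives, for $|x|\le M$,
$$
R(x+e_l)-R(x+e_1)=d_l(x)-d_1(x)+\sum_kx_k\,A_{kl}(x-e_k). \tag{15}
$$
When $|x|\le M-1$, the left side of (15) equals $r(|x|+1)A_{1l}(x)$, by (10).

Fix $y$ with $|y|\le M-1$, and assume nonnegativity on all columns with smaller $|y|$. In the sum in (14), the only term from the current column is $\lambda_1hF_k(h-1,y)$. In the sum in (15), it is $hA_{1l}(h-1,y)$. By (13) and induction on $h$, we obtain $F_k\ge0$ and $A_{1l}\ge0$ on the whole column.

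It remains to treat $A_{kl}$ for $k,l\ge2$. If $|x|=M-1$, then (11) and property (ii) of $V'$ give
$$
A_{kl}(x)=(1-\varepsilon_k)\big(d_k'(y+e_l)-d_k'(y)\big)+\varepsilon_kA_{1l}(x)\ge0 .
$$
If $|x|\le M-2$, subtract (12) at $x+e_1$ from (12) at $x+e_l$. With all functions evaluated at $x$, this gives
$$
\mathcal L_2A_{kl}-\lambda_l(A_{kl}+F_k)+\lambda_1F_k=\lambda_k\big(A_{kl}-\delta_{|x|+1}A_{1l}\big).
$$
Consequently,
$$
\mathcal L_2A_{kl}=(\lambda_k+\lambda_l)A_{kl}-(\lambda_1-\lambda_l)F_k-\lambda_k\delta_{|x|+1}A_{1l}\le(\lambda_k+\lambda_l)A_{kl}.
$$
The minimum principle, with $m=M-1-|y|$, gives $A_{kl}\ge0$ on the column.

### C.5. Proof of (iii)

The right side of (15) is now known to be nonnegative for all $|x|\le M$. So replacing a type $1$ customer by a type $2$ customer does not decrease $R$, and $R$ attains its maximum at a state of the form $(0,y)$. By (13) and property (iii) of $V'$,
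$$
R(0,y)\le R'(y)\le1+\frac{N}{(T^{K-1}(Tr))(0)}=1+\frac N{(T^Kr)(0)}.
$$
This completes the induction. ∎

## D. Proof of Theorem 2

Let $c_k$ be the common value of $r_k(0)$ and $w_k(0)$ at $\rho=M$. By Lemma 1(b), $0<c_k\le M$.

### D.1. The worst load

For $\rho\le M$, the gap $D-S_K$ equals $\rho\,r_K(0)/(N+r_K(0))$. This increases with $\rho$, by Lemma 1(c).

For $\rho\ge M$, (4) and Lemma 1(c) give
$$
D-S_K\le\frac{N\rho}{1+\rho}-\frac{N\rho}{1+\rho+c_K}=\frac{Nc_K}{\rho+2+c_K+(1+c_K)/\rho},
$$
with equality at $\rho=M$. If $M\ge2$, then $1+c_K\le M^2$, so the right side decreases on $\rho\ge M$.

If $M=1$, then (6) gives $1/w_{k+1}(0)=1+\rho/w_k(0)$, so $1/w_K(0)=1+\rho+\dots+\rho^K$. For $\rho\ge1$,
$$
\frac2{D-S_K}=\Big(1+\frac1\rho\Big)\big(2+2\rho+\dots+2\rho^K+\rho^{K+1}\big).
$$
This is $2(\rho+1/\rho)$ plus a polynomial with nonnegative coefficients, and so it increases on $\rho\ge1$.

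This proves (a), and shows that
$$
\Gamma_K(N)=\frac{Mc_K}{N+c_K}. \tag{16}
$$

From now on $\rho=M$, so that $r_k(j)=j+w_k(j)$. By Stirling's formula and the central limit theorem for the Poisson distribution, $c_1=MB(M,M)\sim\sqrt{2N/\pi}$. Since $c_K\le c_1$, (16) gives $\Gamma_K(N)\sim c_K$ as $N\to\infty$. This proves the first estimate in (c).

### D.2. Two identities

Let $p$ be the distribution $p_0$ formed from $r_k$. Then $c_{k+1}=Mp(M)$ and
$$
(i+1)\,p(i+1)=\big(i+w_k(i)\big)\,p(i),\qquad 0\le i<M.
$$
It follows that $(i+1)i\,p(i+1)-i(i-1)p(i)=i(1+w_k(i))p(i)$. Summing over $i<M$ and adding $Mp(M)$ to both sides gives
$$
Mc_{k+1}=\sum_{i=1}^Mi\big(1+w_k(i)\big)\,p(i). \tag{17}
$$

For $1\le i\le M$, put
$$
G_k(i)=\prod_{t=i}^{M-1}\Big(1+\frac{w_k(t)}t\Big)^{-1},\qquad\text{so that}\qquad 0\le1-G_k(i)\le\sum_{t=i}^{M-1}\frac{w_k(t)}t. \tag{18}
$$
Then $ip(i)=c_{k+1}G_k(i)$ and $p(0)=p(1)/c_k$. Since the probabilities sum to one,
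$$
\frac1{c_{k+1}}=\frac{G_k(1)}{c_k}+\sum_{i=1}^M\frac{G_k(i)}i. \tag{19}
$$

### D.3. Two types

Fix $1\le j\le M$ and let $Z=M-I_j$, where $I_j$ is formed from $r_0$. Then $w_1(j)=\mathbb EZ$ by (6), and by (3),
$$
M\,\mathbb P(Z=z+1)=(M-j-z)\,\mathbb P(Z=z).
$$
Multiplying by $z+1$ and summing gives $j(1+\mathbb EZ)=M-\mathbb E[Z(Z+1)]$. The same relation gives $\mathbb P(Z\ge z)\le(1-j/M)^z$, and hence $\mathbb E[Z(Z+1)]\le2M^2/j^2$. Therefore
$$
M-\frac{2M^2}{j^2}\le j\big(1+w_1(j)\big)\le M. \tag{20}
$$
By (17) with $k=1$, we get $c_2\le1-p(0)<1$. Together with (16), this proves (b).

By (20), $w_1(\lceil M/3\rceil)\to2$ as $M\to\infty$. So for large $M$ we have $w_1\ge1$ on $\{0,\dots,\lceil M/3\rceil\}$, and $p$ is nondecreasing there. The total probability of $\{i<M^{2/3}\}$ is thus $O(M^{-1/3})$. Applying the lower bound in (20) to the other terms of (17) gives $c_2\ge1-O(M^{-1/3})$. Hence $\Gamma_2(N)\to1$.

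### D.4. Three or more types

Fix $2\le j\le M$, and form $I_j$ from $r_1$. Since $r_1(i)\ge i$, this variable stochastically dominates the variable $J$ obtained from (3) with $r(i)=i$. For the latter,
$$
\mathbb P(J=i)=\binom{i-1}{j-1}\Big/\binom Mj,\qquad
\mathbb E\frac1{J-1}=\frac{\binom{M-1}{j-1}}{(j-1)\binom Mj}=\frac{j}{(j-1)M}.
$$
By (20), $w_1(i)\le M/(i-1)-1$, and this bound decreases in $i$. Using (6) and Lemma 1(b), we obtain
$$
w_k(j)\le w_2(j)\le\frac1{j-1},\qquad k\ge2,\ j\ge2.
$$
By (18), $1-G_k(i)\le1/(i-1)$ for $k\ge2$ and $i\ge2$. Thus
$$
H_M-2\le\sum_{i=1}^M\frac{G_k(i)}i\le H_M,\qquad k\ge2. \tag{21}
$$
Since $c_2\to1$, (19) gives $1/c_3=H_M+O(1)$. In particular, $c_3\to0$.

For $k\ge3$, we also have $w_k(t)\le c_3$ for every $t$. So (18) and dominated convergence give
$$
1-G_k(1)\le c_3+\sum_{t\ge2}\frac1t\min\Big\{c_3,\frac1{t-1}\Big\}\longrightarrow0\qquad(N\to\infty).
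$$
Induction on $K$ in (19), using (21), now yields $1/c_K\sim(K-2)\ln N$ for each fixed $K\ge3$. This completes the proof of (c).

### D.5. Many types

Fix $N$. The distribution $p_1$ formed from $r_k$ satisfies $p_1(M)=r_{k+1}(1)/M\ge1/M$. By (6) and Lemma 1(b),
$$
w_{k+1}(1)\le(1-1/M)\,w_k(1).
$$
By (18), $1-G_k(i)\le H_Mw_k(1)$, so this quantity tends to zero geometrically in $k$. On the other hand, (19) gives $1/c_k\le1/M+kH_M$. Hence $(1-G_k(1))/c_k\to0$, and (19) implies
$$
\frac1{c_{k+1}}-\frac1{c_k}\longrightarrow H_M.
$$
Thus $c_K\sim1/(KH_M)$, and (d) follows from (16). ∎
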